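# What Do Higher Moments Reveal? Sharp Bounds under Nonclassical Measurement Error with Any Number of Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Araujo and Possebom (2025) bound the effect of a latent regressor using two proxies with nonclassical errors, and show that their interval exhausts the first two moments of the data. We characterize the identified set given the entire data distribution, for any number of proxies and every order of exogeneity of the outcome shock. Under their assumptions, their interval is already sharp. Restricting the shock's conditional mean and variance raises the lower bound in closed form. Restricting all further moments removes at most one point, yet independence raises the bound again. Lastly, when the regressor is bounded and the shock is independent of both regressor and proxies, we tighten both ends. The identified set then has diameter at most $D/\rho$, where $D$ is the regressor's standardized range and $\rho$ is determined by the data distribution. This bound is optimal up to a factor $4/\pi$, and $\rho=\infty$ gives point identification.

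## 1 Introduction

Many empirical studies regress an outcome on a quantity that is available only through model-based proxies. A leading case is agricultural productivity, which is measured by successive versions of the FAO-GAEZ data. These versions disagree, and their errors may be correlated with each other and with true productivity. For this setting, Araujo and Possebom (2025, Proposition 1), henceforth AP, derive analytical bounds on the effect $\beta$ of a one-standard-deviation increase in the latent regressor.

Their result has three limitations. First, it covers two proxies and is shown to be optimal only relative to two moments of the data. Indeed, AP describe it as not sharp. Second, it does not say what is gained when the outcome shock is exogenous in a stronger sense than zero correlation. Third, its upper bound is the standard deviation of the residualized outcome, however good the proxies are.

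Our main result addresses the first two limitations. We allow any number of proxies, and we ask that the first $q$ conditional moments of the shock not depend on them. The case $q=0$ is AP's model, and we show that their interval is sharp relative to the entire data distribution. A tighter bound therefore requires a stronger assumption.

We then find that the whole range from zero correlation to independence produces only four lower bounds, all in closed form. They correspond to $q=0$, $q=1$, $q=2$ and independence. Moments beyond the second do not move the bound, even when all of them are restricted at once. In contrast, independence can make the identified set arbitrarily short in cases where the moment restrictions exclude only $\beta=0$. We also derive the sharp set in the textbook homoskedastic regression model.

To address the third limitation, we use a feature that AP emphasize but do not impose: true productivity is bounded. When the shock is independent of the regressor and the proxies, we obtain two-sided analytical bounds from the complex zeros of a moment generating function. Under a condition on the observed distribution, they collapse to a point. The dependence between the measurement errors and the true regressor remains unrestricted throughout.

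**Related Literature.** This article is connected to two branches of literature. The first concerns bounds in errors-in-variables models (Klepper and Leamer, 1984; Krasker and Pratt, 1986; Black, Berger and Scott, 2000; Lubotsky and Wittenberg, 2006), where AP is the closest work. Wegelin and Richardson (2001) study the related covariance-level problem for Gaussian models with one latent variable. Schennach (2014) characterizes identified sets in general latent-variable moment models through simulation and optimization, while our solutions are analytical. Ogut and Yin (2026) obtain narrow bounds from several nonlinear measurements, but they require mean-independent errors across sources and a curvature bound. Chen, Rambachan and Tamer (2026) treat a binary latent regressor with externally calibrated reports. We impose none of these restrictions on the proxies.

The second branch supplies our tools. The projection behind our independence bound is the one-dimensional Wasserstein barycenter (Agueh and Carlier, 2011), as used in fair regression by Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020). Our contribution there is to show that it delivers the identified set. The moment-matching argument is in the spirit of Boas (1939) and Bahadur and Savage (1956). The proof for the homoskedastic model uses belief splitting (Aumann and Maschler, 1995) through linear tilts (Chen and Eldan, 2022).

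Our use of Hadamard's factorization follows Gassiat, Le Corff and Lehéricy (2022). They identify a light-tailed signal, under unknown noise, within a class of latent distributions that satisfy a non-vanishing condition. We place the condition on the observed distribution, compare all bounded latent models, and quantify what remains when the condition fails. In exchange, we need an exponential moment. Zero-free regions are used to control cumulants by, among others, Michelen and Sahasrabudhe (2019).

**Paper Organization.** Section 2 discusses sharpness informally. Section 3 contains the model and the identification results. Section 4 covers estimation, Section 5 gives practical advice, and Section 6 concludes. Proofs and examples are in the appendices.

## 2 What Is Sharpness? Why Does It Matter Here?

An interval exhausts the first two moments if each of its points is generated by a model that matches the observed means and covariances. Such a model may still be rejected by the data. For example, it may imply a normal outcome when the observed outcome is a share. A set is sharp if it consists exactly of the values generated by models that match the entire observed distribution (Canay and Shaikh, 2017).

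Sharpness tells us why an interval is wide. If the interval is sharp, its width is due to the assumptions and not to discarded information. Comparing sharp sets then measures the identifying power of each assumption.

## 3 Econometric Framework and Identification

We observe an outcome $Y$, a row vector of covariates $W$ that includes a constant, and proxies $Z=(Z_1,\ldots,Z_K)$ with $K\geq1$. We write $V:=(W,Z)$. The model is
$$Y=W\alpha+\beta X^*+\epsilon, \tag{1}$$
where $X^*$ and $\epsilon$ are latent. All these variables have finite second moments.

For a random variable $A$, let $\|A\|:=\mathbb E[A^2]^{1/2}$, and let $A_{res}$ be its residual from the linear projection on $W$. The measurement errors are $U_k:=Z_{k,res}-X^*_{res}$. We also set $\sigma_{j,k}:=Cov(Z_{j,res},Z_{k,res})$ and $\sigma_{k,Y}:=Cov(Z_{k,res},Y_{res})$.

### 3.1 Assumptions

Let $G$ be any set, possibly empty, of pairs of distinct proxies.

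**Assumption 1 (Exogeneity).** $\mathbb E[W\epsilon]=0$ and $\mathbb E[X^*\epsilon]=0$.

**Assumption 2 (Scale).** $Var(X^*_{res})=1$.

**Assumption 3 (Sign).** $\beta\geq0$.

**Assumption 4 (Exogenous Errors).** $Cov(U_k,\epsilon)=0$ for every $k$.

**Assumption 5 (Positively Correlated Errors).** $Cov(U_j,U_k)\geq0$ for every $(j,k)\in G$.

**Assumption 6 (Data Restriction).** $\sigma_{j,k}>-1$ for every $(j,k)\in G$.

When $K=2$ and $G=\{(1,2)\}$, Assumptions 1–5 are those of AP. Assumption 6 is weaker than theirs, since we allow collinear proxies and any signs for $\sigma_{k,Y}$.

The next assumption indexes the strength of exogeneity. Fix a variable $C$ that is a function of $W$. The leading choices are a constant and $C=W$.

**Assumption 7 (Exogeneity of Order $q$).** If $q\in\{0,1,2,\ldots,\infty\}$, then for every integer $1\leq j\leq q$, $\mathbb E[|\epsilon|^j\mid V]$ is almost surely finite and $\mathbb E[\epsilon^j\mid V]$ is a function of $C$. If $q=\mathrm{ind}$, then $\epsilon$ is independent of $V$ given $C$.

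Order $0$ imposes nothing, and order $1$ is mean independence. With $C=W$, the case $q=\mathrm{ind}$ says that, relative to the shock, the proxies are as good as randomly assigned given the covariates. This choice permits any heteroskedasticity in $W$.

**Definition 1.** The identified set $\mathcal B_q$ contains every $b$ for which some $\alpha$ and some joint distribution of $(Y,V,X^*,\epsilon)$ reproduce the observed distribution of $(Y,V)$ and satisfy Equation (1) and Assumptions 1–5 and 7 with $\beta=b$. Identified sets under other assumptions are defined in the same way.

### 3.2 Identification

We first define the objects that enter our bounds. Let
$$UB:=\|Y_{res}\|,\qquad L_G:=\max\left\{0,\ \max_{(j,k)\in G}\frac{\sigma_{j,Y}+\sigma_{k,Y}}{1+\sigma_{j,k}}\right\},$$
with $L_G=0$ if $G$ is empty.

Let $m:=\mathbb E[Y_{res}\mid V]$ and $s:=Var(Y_{res}\mid V)^{1/2}$. Let $Q(u\mid V)$ be the conditional $u$-quantile of $Y_{res}-m$. Let $h$ be the residual from the linear projection of $\mathbb E[Y_{res}\mid C]$ on $\mathbb E[V\mid C]$. It vanishes if $C$ is constant or if $\mathbb E[Y\mid W]$ is linear. Define nonnegative numbers by
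$$\begin{aligned}
L_0^2&:=Var\big(\text{linear projection of }Y_{res}\text{ on }V\big),\\
L_1^2&:=\mathbb E\big[(m-h)^2\big],\\
L_2^2&:=L_1^2+\mathbb E\big[Var(s\mid C)\big],\\
L_{\mathrm{ind}}^2&:=L_1^2+\int_0^1\mathbb E\big[Var\big(Q(u\mid V)\mid C\big)\big]\,du .
\end{aligned}$$
An interval whose left endpoint exceeds its right endpoint is empty.

**Proposition 1.** *Under Assumption 6, $L_0\leq L_1\leq L_2\leq L_{\mathrm{ind}}\leq UB$. Moreover:*

*(i) For $q\in\{0,1,2,\mathrm{ind}\}$,*
$$\mathcal B_q=\big[\max\{L_G,L_q\},\ UB\big].$$

*(ii) For $3\leq q\leq\infty$,*
$$\mathcal B_2\setminus\{L_2\}\subseteq\mathcal B_q\subseteq\mathcal B_2 .$$

*Proof.* The proof is in Appendix A. ∎

When $C$ is constant, each bound measures how much one feature of the outcome's distribution moves with $V$.

| Restriction on the shock | Squared lower bound $L_q^2$ |
|---|---|
| Uncorrelated with $V$ | Variance of the linear prediction |
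| Constant conditional mean | $Var(m)$ |
| Constant conditional mean and variance, with or without further moments | $Var(m)+Var(s)$ |
| Independent of $V$ | Variance of the conditional $u$-quantile of $Y_{res}$, averaged over $u$ |

Example 1 in Appendix D shows that all the inequalities in Proposition 1 can be strict at once.

**Remark 1.** For two proxies, AP's lower bound is the maximum of three terms. The first is $L_G$ and the third is $L_0$. The second is the root of a quadratic, derived without Assumption 5. It therefore bounds $\mathcal B_0$ from below even when $G=\emptyset$, in which case $L_0\in\mathcal B_0$. Hence the second term never exceeds the third, and AP's interval equals $\mathcal B_0$. Since $L_0\leq UB$, their specification test can reject only through $L_G$.

**Remark 2.** Appendix A shows that $L_q$ is the distance from $Y_{res}$ to the set of admissible shocks. Rare large values can equalize all moments above the second while barely changing this distance, which explains part (ii). They cannot equalize whole distributions. In Example 2, $\mathcal B_\infty=(0,1]$ while $\mathcal B_{\mathrm{ind}}$ is arbitrarily short.

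### 3.3 Exogeneity with Respect to the True Regressor

Assumption 7 relates the shock to observed variables only. The textbook regression model also conditions on $X^*$.

**Assumption 8 (Homoskedastic Regression).** $\mathbb E[\epsilon\mid X^*,V]=0$, and $\mathbb E[\epsilon^2\mid X^*,V]$ is constant.

**Proposition 2.** *Under Assumptions 1–6 and 8, the identified set is $[\max\{L_G,L_{\mathrm{hom}}\},\,UB]$, where*
$$L_{\mathrm{hom}}:=\sqrt{UB^2-\operatorname{ess\,inf}s^2}.$$

*Proof.* The proof is in Appendix B. ∎

**Remark 3.** The proof shows that $L_{\mathrm{hom}}^2=\beta^2\,[1-\operatorname{ess\,inf}Var(X^*\mid V)]$. The lower bound therefore equals the true effect if the proxies reveal $X^*$ on some event $\{V\in\mathcal V\}$ of positive probability. This happens, for example, if land that every version classifies as barren is truly barren. The researcher need not know which event it is.

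### 3.4 An Informative Upper Bound

The value $UB$ is generated by $\epsilon=0$, which satisfies every exogeneity condition above. We now combine independence with boundedness.

**Assumption 9 (Joint Independence).** We observe a vector $R$, possibly constant, such that $(\epsilon,R)$ is independent of $(X^*,V)$.

**Assumption 10 (Bounded Regressor).** $X^*_{res}$ lies in an interval of length $D<\infty$.

With $R$ constant, we use the same data as AP. A nonconstant $R$ arises from a second outcome $Y'=W\alpha'+\beta'X^*+\epsilon'$ when $(\epsilon,\epsilon')$ has mean zero and is independent of $(X^*,V)$. If $\sigma_{1,Y}\neq0$, then $\beta'/\beta=Cov(Y'_{res},Z_1)/\sigma_{1,Y}$. We may then take
$$R=Y'_{res}-(\beta'/\beta)Y_{res}=\epsilon'-(\beta'/\beta)\epsilon .$$
The two shocks may be arbitrarily dependent. Leamer (1987) and Chalak and Kim (2020) use additional equations to tighten bounds under classical errors.

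Define $\rho\in[0,\infty]$ as the supremum of all $r\geq0$ such that:

1. $\mathbb E[e^{r|Y_{res}|}]<\infty$; and
2. there is no complex $t$ with $|t|<r$ for which $\mathbb E[e^{tY_{res}}\mid V,R]=0$ almost surely.

This radius depends only on the observed distribution. It is positive whenever $Y_{res}$ has an exponential moment.

For $|\zeta|<\rho$, let $n(\zeta)$ be the smallest $j\geq0$ such that $\mathbb E[Y_{res}^je^{\zeta Y_{res}}\mid R]$ is not almost surely zero. When $R$ is constant, $n(\zeta)$ is the multiplicity of $\zeta$ as a zero of the moment generating function of $Y_{res}$. For finite $r\in(0,\rho]$, set
$$S_r:=-\sum_{0<|\zeta|<r}\frac{n(\zeta)}{\zeta^2}.$$

**Proposition 3.** *Let $\mathcal B$ be the identified set under Assumptions 1–6, 9 and 10. Suppose that $\mathcal B$ is nonempty and $\rho>0$.*

*(i) For every finite $r\in(0,\rho]$, $S_r$ is a finite real sum, and every $\beta\in\mathcal B$ satisfies*
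$$\left|\sqrt{S_r+\frac{D^2}{4r^2}}-\frac{D}{2r}\right|\ \leq\ \beta\ \leq\ \sqrt{S_r+\frac{D^2}{4r^2}}+\frac{D}{2r}.$$
*In particular, the diameter of $\mathcal B$ is at most $D/\rho$.*

*(ii) If $\rho=\infty$, then $\beta^2=\lim_{r\to\infty}S_r$. Thus $\beta$ is point identified, even if $D$ is unknown.*

*(iii) For every $\rho\in(0,\infty)$ and every $D=2\sqrt k$ with $k$ a positive integer, there is a data distribution with radius $\rho$ for which the diameter of $\mathcal B$ is at least $(\pi/4)D/\rho$.*

*Proof.* The proof is in Appendix C. ∎

Intuitively, the variance of a bounded variable is determined by the zeros of its moment generating function. Inside the radius $\rho$, the data reveal which zeros belong to $\beta X^*_{res}$. Boundedness limits the contribution of the remaining ones. In Example 3, AP's interval is $[0.8,2]$, while Proposition 3 gives $\{1\}$.

**Remark 4.** By Equation (C.3), $\rho=\infty$ if $\epsilon$ has all exponential moments and, for every complex $t$, neither $\mathbb E[e^{tX^*_{res}}\mid V]$ nor $\mathbb E[e^{t\epsilon}\mid R]$ vanishes almost surely. The condition on $X^*_{res}$ holds in the situation of Remark 3, and under bounded completeness of its distribution given $V$. The condition on $\epsilon$ holds for normal or centered Poisson shocks, and under completeness of its distribution given $R$. None of these properties needs to be assumed, because $\rho$ is identified.

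**Remark 5.** Boundedness cannot simply be dropped. If $W=1$, $R$ is constant and $(Y,Z)$ is jointly normal, then $\rho=\infty$. The construction in Appendix A for $q=0$ yields jointly normal variables, so every point of $\mathcal B_0$ is compatible with Assumption 9. This is the Gaussian obstruction familiar from Reiersøl (1950).

## 4 Estimation

The quantities $UB$, $L_G$ and $L_0$ are estimated by linear regressions. For the other bounds in Propositions 1 and 2, suppose that $C$ is constant, $W$ has full rank and the sample is i.i.d. Partition the support of $V$ into finitely many cells of positive probability. Then compute $m$, $s$ and $Q$ conditionally on the cell.

The resulting lower bounds are valid, although possibly conservative. Assumption 7 passes from $V$ to the cell, so the inequalities in Appendix A.3 still apply. For Proposition 2, each cell variance is at least $\operatorname{ess\,inf}s^2$.

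Their sample analogs are consistent. In each cell, the empirical distribution of $Y_{res}$ converges weakly and in second moment, so its quantile function converges in $L^2(0,1)$. Using OLS residuals changes this function by at most the within-cell root mean square of the error in the fitted values, which vanishes. Each bound is continuous in these quantile functions and in the cell frequencies.

## 5 Recommendations to the Practitioner

First, use every credibly exogenous proxy and report $[\max\{L_G,L_0\},UB]$. No method can shorten this interval without further assumptions.

Second, ask what the argument for exogeneity supports. If it says that the proxies are unrelated to the shock, and not merely uncorrelated with it, report $L_1$, $L_2$ and $L_{\mathrm{ind}}$ as well. Variables that affect the shock's dispersion, such as the size of a county, belong in $C$.

Third, do not expect Assumptions 7 or 8 to reduce the upper bound. Doing so requires information of another kind, such as that used in Proposition 3.

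## 6 Conclusion

We characterized the identified set in AP's model for any number of proxies and every order of exogeneity, up to one endpoint for orders above two. We also showed that boundedness and joint independence tighten both ends and can deliver point identification.

Two tasks remain. When $\rho$ is finite, Proposition 3 gives an outer bound whose worst-case length is nearly optimal, but it need not be sharp for a given distribution. Furthermore, we have not developed confidence sets or an estimator for Proposition 3, where zeros far from the origin may be hard to estimate.

## Appendix A. Proof of Proposition 1

The proof has four parts. Section A.1 restates the model in terms of the shock. Section A.2 reduces identification to a distance problem. Section A.3 solves this problem for $q\in\{0,1,2,\mathrm{ind}\}$, and Section A.4 treats the remaining orders.

All constructions keep the observed variables fixed and add independent randomization when needed. They therefore reproduce the observed distribution exactly.

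### A.1 Data Restrictions

**Lemma A.1.** *Fix $b\geq0$ and a square-integrable $\epsilon$. There exist $\alpha$ and $X^*$ satisfying Equation (1) and Assumptions 1–5 with $\beta=b$ if and only if*
$$\mathbb E[V\epsilon]=0,\qquad \mathbb E[Y_{res}\epsilon]=\|\epsilon\|^2=UB^2-b^2,\qquad b\geq L_G. \tag{A.1}$$

*Proof.* Under Equation (1) and Assumptions 1, 2 and 4, we have $\mathbb E[V\epsilon]=0$, and $Y_{res}=bX^*_{res}+\epsilon$ is an orthogonal sum. This gives the first two conditions. It also gives $\sigma_{k,Y}=b\,Cov(Z_{k,res},X^*_{res})$, so that
$$b\,Cov(U_j,U_k)=b(1+\sigma_{j,k})-\sigma_{j,Y}-\sigma_{k,Y}. \tag{A.2}$$
Assumptions 5 and 6 now imply $b\geq L_G$.

Conversely, (A.1) implies that $Y_{res}-\epsilon$ has norm $b$ and is orthogonal to $\epsilon$ and $W$. Choose $\alpha$ with $W\alpha=Y-Y_{res}$.

If $b>0$, set $X^*:=(Y_{res}-\epsilon)/b$. Then $X^*_{res}=X^*$, and Equation (1) and Assumptions 1–4 hold. Assumption 5 follows from (A.2).

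If $b=0$, then $\epsilon=Y_{res}$. Let $X^*$ be an independent standard normal variable. Equation (1) and Assumptions 1–4 hold, and $Cov(U_j,U_k)=1+\sigma_{j,k}>0$ on $G$. ∎

### A.2 Reduction to a Distance Problem

Let $\mathcal E_q$ be the class of square-integrable variables $\nu$, defined jointly with $(Y,V)$, that satisfy $\mathbb E[V\nu]=0$ and Assumption 7 of order $q$.

**Lemma A.2.** *We have $b\in\mathcal B_q$ if and only if $L_G\leq b\leq UB$ and $\|Y_{res}-\nu\|\leq b$ for some $\nu\in\mathcal E_q$.*

*Proof.* Necessity follows from Lemma A.1 with $\nu=\epsilon$.

For sufficiency, let $v:=UB^2-b^2$. If $v=0$, apply Lemma A.1 with $\epsilon=0$. If $v>0$, expanding $\|Y_{res}-\nu\|^2\leq b^2$ gives
$$2\,\mathbb E[Y_{res}\nu]\geq v+\|\nu\|^2\geq2\sqrt v\,\|\nu\| .$$
Thus $\lambda:=v/\mathbb E[Y_{res}\nu]$ is well defined, and $\lambda^2\|\nu\|^2\leq v$. With $N$ an independent standard normal variable, set
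$$\epsilon:=\lambda\nu+\sqrt{v-\lambda^2\|\nu\|^2}\;N .$$
Scaling and adding independent normal noise preserve membership in $\mathcal E_q$, so $\epsilon\in\mathcal E_q$. Moreover, $\mathbb E[Y_{res}\epsilon]=\|\epsilon\|^2=v$. Lemma A.1 then gives $b\in\mathcal B_q$. ∎

### A.3 The Distance for $q\in\{0,1,2,\mathrm{ind}\}$

We show that $\min_{\nu\in\mathcal E_q}\|Y_{res}-\nu\|=L_q$. By Lemma A.2, this proves part (i). It also proves the ordering of the bounds, because $0\in\mathcal E_{\mathrm{ind}}\subseteq\mathcal E_2\subseteq\mathcal E_1\subseteq\mathcal E_0$.

**Case $q=0$.** For $\nu\in\mathcal E_0$, the variables $Y_{res}-\nu$ and $Y_{res}$ have the same linear projection on $V$. Hence $\|Y_{res}-\nu\|\geq L_0$. Equality holds when $\nu$ is the residual of this projection.

**A decomposition for the other cases.** For $\nu\in\mathcal E_1$, write $g:=\mathbb E[\nu\mid V]$, $\nu_0:=\nu-g$ and $Y_0:=Y_{res}-m$. Then
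$$\|Y_{res}-\nu\|^2=\|m-g\|^2+\|Y_0-\nu_0\|^2. \tag{A.3}$$

Let $\mathcal H$ be the space of square-integrable functions of $C$ that are orthogonal to $V$, or equivalently to $\mathbb E[V\mid C]$. Adding a function of $C$ preserves Assumption 7. Hence $\nu\in\mathcal E_q$ if and only if $g\in\mathcal H$ and $\nu_0$ satisfies Assumption 7. The two terms in (A.3) can therefore be minimized separately.

Since $\mathbb E[m\mid C]=\mathbb E[Y_{res}\mid C]$, the projection of $m$ on $\mathcal H$ is $h$. The first term thus has minimum $L_1^2$. It remains to minimize the second term subject to $\mathbb E[\nu_0\mid V]=0$ and Assumption 7.

**Case $q=1$.** The choice $\nu_0=Y_0$ makes the second term zero.

**Case $q=2$.** Here $\tau:=\mathbb E[\nu_0^2\mid V]^{1/2}$ is a function of $C$. The conditional triangle inequality gives
$$\|Y_0-\nu_0\|^2\geq\mathbb E[(s-\tau)^2]\geq\mathbb E[Var(s\mid C)].$$
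Let $\bar s:=\mathbb E[s\mid C]$. Let $\xi:=Y_0/s$ where $s>0$, and let $\xi$ be an independent fair sign elsewhere. Then $Y_0=s\xi$, $\mathbb E[\xi\mid V]=0$ and $\mathbb E[\xi^2\mid V]=1$. Hence $\nu_0=\bar s\xi$ is admissible and attains the bound.

**Case $q=\mathrm{ind}$.** We apply two standard facts conditionally on $V$.

1. Square-integrable variables $A$ and $B$ with quantile functions $Q_A$ and $Q_B$ satisfy $\mathbb E[(A-B)^2]\geq\int_0^1(Q_A-Q_B)^2du$ (Villani, 2003, Theorem 2.18).
2. If $A$ has distribution function $F$ and $\Lambda$ is an independent uniform variable, then $T:=F(A-)+\Lambda[F(A)-F(A-)]$ is uniform and $A=Q_A(T)$ almost surely (Rüschendorf, 2009).

The conditional quantile function of an admissible $\nu_0$ depends only on $C$. Call it $Q_\nu(u\mid C)$. By the first fact,
$$\|Y_0-\nu_0\|^2\geq\int_0^1\mathbb E\big[(Q(u\mid V)-Q_\nu(u\mid C))^2\big]du\geq\int_0^1\mathbb E\big[Var(Q(u\mid V)\mid C)\big]du .$$

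By the second fact, $Y_0=Q(T\mid V)$ with $T$ uniform and independent of $V$. Set $\nu_0:=\mathbb E[Y_0\mid T,C]$. As a function of $(T,C)$, it is independent of $V$ given $C$. Consequently, $\mathbb E[\nu_0\mid V]=\mathbb E[Y_0\mid C]=0$. Finally, $\|Y_0-\nu_0\|^2=\mathbb E[Var(Q(T\mid V)\mid T,C)]$, which equals the last integral because $T$ is independent of $V$.

### A.4 Orders above Two

**Lemma A.3.** *Suppose that $|\xi|\leq a$, $\mathbb E[\xi\mid V]=0$ and $\mathbb E[\xi^2\mid V]=1$. For every $\delta>0$, there is a variable $\eta$ with all moments finite such that $\mathbb E[\eta\mid V]=0$, $\mathbb E[(\eta-\xi)^2\mid V]\leq\delta$, and $\mathbb E[\eta^j\mid V]$ is nonrandom for every $j\geq1$.*

*Proof.* **Step 1: A signed correction.** Let $\phi$ be the inverse Fourier transform of a real, even, smooth, compactly supported function that equals one near zero. Then $\phi$ is a real, even Schwartz function with $\int\phi=1$ and $\int y^j\phi(y)\,dy=0$ for all $j\geq1$.

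For $\lambda\geq a$, let $\phi_\lambda(y):=\lambda^{-1}\phi(y/\lambda)$. For $|x|\leq a$, define
$$w_x(y):=\phi_\lambda(y-x)-\phi_\lambda(y)+x\phi_\lambda'(y)-\tfrac{x^2}{2}\phi_\lambda''(y).$$
For any polynomial $f$, integration by parts gives
$$\int f\,w_x=f(x)-f(0)-xf'(0)-\tfrac{x^2}{2}f''(0).$$
In particular,
$$\int y^jw_x(y)\,dy=x^j\,\mathbf 1\{j\geq3\}\qquad\text{for all }j\geq0. \tag{A.4}$$

**Step 2: A common envelope.** Let $\psi(y):=\sup_{|u|\leq1}|\phi'''(y+u)|$, which is even and rapidly decreasing. By Taylor's theorem,
$$|w_x(y)|\leq p(y):=a^3\lambda^{-4}\psi(y/\lambda).$$
The function $p$ does not depend on $x$, and all its moments are finite. Moreover, $\gamma:=\int p=O(\lambda^{-3})$ and $\int y^2p=O(\lambda^{-1})$.

**Step 3: Construction of $\eta$.** Given $(Y,V,\xi)$, draw $\eta$ from
$$\frac{\delta_\xi(dy)+[p(y)-w_\xi(y)]\,dy}{1+\gamma},$$
where $\delta_\xi$ is the point mass at $\xi$. This is a probability measure by Step 2 and (A.4). For $j\geq1$, Equation (A.4) gives
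$$(1+\gamma)\,\mathbb E[\eta^j\mid V,\xi]=\xi^j\,\mathbf 1\{j\leq2\}+\int y^jp(y)\,dy .$$
Averaging over $\xi$ given $V$ yields a constant for every $j$. This constant is zero for $j=1$ because $p$ is even.

Since $w_\xi$ integrates quadratics to zero,
$$(1+\gamma)\,\mathbb E[(\eta-\xi)^2\mid V,\xi]=\int y^2p+\gamma\xi^2 .$$
The right-hand side is uniformly below $\delta$ when $\lambda$ is large. ∎

We now return to the variable $\xi$ from Case $q=2$, which may be unbounded. Let $a_n$ and $d_n$ be the conditional mean and standard deviation of $\xi\mathbf 1\{|\xi|\leq n\}$ given $V$. Then $a_n\to0$ and $d_n\to1$ almost surely. Define
$$\xi_n:=\frac{\xi\mathbf 1\{|\xi|\leq n\}-a_n}{d_n}\quad\text{where }d_n\geq\tfrac12,$$
and let $\xi_n$ be an independent fair sign elsewhere.

Each $\xi_n$ satisfies the hypotheses of Lemma A.3 with $a=4n$. Furthermore, $\mathbb E[(\xi_n-\xi)^2\mid V]$ is at most $4$ and tends to zero almost surely. Since $\mathbb E[\bar s^2]<\infty$, dominated convergence gives $\|\bar s(\xi_n-\xi)\|\to0$.

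Apply Lemma A.3 to $\xi_n$ with $\delta=1/n$ to obtain $\eta_n$. Then $\nu_n:=h+\bar s\eta_n$ belongs to $\mathcal E_\infty$, and
$$\|Y_{res}-\nu_n\|\leq L_2+\|\bar s(\xi_n-\xi)\|+\|\bar s\|/\sqrt n\longrightarrow L_2 .$$
By Lemma A.2, every $b\in\mathcal B_2$ with $b>L_2$ belongs to $\mathcal B_\infty$. Since $\mathcal B_\infty\subseteq\mathcal B_q\subseteq\mathcal B_2$ for $q\geq3$, part (ii) follows. ∎

## Appendix B. Proof of Proposition 2

### B.1 Validity

Under Assumption 8, Lemma A.1 gives $\mathbb E[\epsilon^2\mid X^*,V]=UB^2-\beta^2$. The shock is uncorrelated with $X^*$ given $V$, so
$$s^2=\beta^2\,Var(X^*\mid V)+UB^2-\beta^2 .$$
Taking essential infima yields the identity in Remark 3, and hence $\beta\geq L_{\mathrm{hom}}$. Lemma A.1 gives $L_G\leq\beta\leq UB$.

### B.2 Sharpness

**Lemma B.1.** *Let $A$ be square integrable, and suppose that $Var(A\mid V)\geq v$ almost surely for a constant $v\geq0$. On an extended probability space, there is a $\sigma$-field $\mathcal F\supseteq\sigma(V)$ with $Var(A\mid\mathcal F)=v$ almost surely.*

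*Proof.* If $v=0$, take $\mathcal F=\sigma(A,V)$. Suppose that $v>0$, and let $\mathcal F_0:=\sigma(V)$.

**Step 1: Gradual revelation.** Suppose that the conditional distribution $\mu_n$ of $A$ given $\mathcal F_n$ has variance $s_n^2\geq v$. Define
$$f_n(y):=\tfrac12\Big(\tanh y-\int\tanh\,d\mu_n\Big),$$
so that $|f_n|\leq1$. For $\theta\in[0,1]$, both $(1+\theta f_n)\mu_n$ and $(1-\theta f_n)\mu_n$ are probability measures. Their variances are concave polynomials in $\theta$ with $\mathcal F_n$-measurable coefficients, and both equal $s_n^2$ at $\theta=0$. Hence the largest $\theta\in[0,1]$ at which both variances are at least $v$ exists and is $\mathcal F_n$-measurable. Call it $\theta_n$.

Given the data and the past draws, let $\omega_{n+1}$ equal $\pm1$ with probabilities $(1\pm\theta_nf_n(A))/2$. Set $\mathcal F_{n+1}:=\sigma(\mathcal F_n,\omega_{n+1})$. By Bayes' rule,
$$\mu_{n+1}=(1+\omega_{n+1}\theta_nf_n)\,\mu_n,$$
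so $s_{n+1}^2\geq v$. Let $\mathcal F$ be generated by all the $\mathcal F_n$.

**Step 2: The steps vanish.** By martingale convergence, $s_n^2\to Var(A\mid\mathcal F)\geq v>0$ almost surely. Similarly, $t_n:=Var(\tanh A\mid\mathcal F_n)$ converges to $Var(\tanh A\mid\mathcal F)$. This limit is positive because $\tanh$ is injective.

The convergent martingale $\mathbb E[\tanh A\mid\mathcal F_n]$ has increments of absolute value $\theta_nt_n/2$. Therefore $\theta_n\to0$ almost surely.

**Step 3: The limiting variance.** Whenever $\theta_n<1$, continuity implies that one of the measures $(1\pm\theta_nf_n)\mu_n$ has variance exactly $v$. This measure dominates $(1-\theta_n)\mu_n$. Since a variance is the minimum over $c$ of the second moment about $c$, we obtain $v\geq(1-\theta_n)s_n^2$. Letting $n\to\infty$ gives $Var(A\mid\mathcal F)\leq v$. ∎

Fix $b\in[\max\{L_G,L_{\mathrm{hom}}\},UB]$ and let $v:=UB^2-b^2$. Then $0\leq v\leq s^2$ almost surely. Apply Lemma B.1 to $A=Y_{res}$, and set $\epsilon:=Y_{res}-\mathbb E[Y_{res}\mid\mathcal F]$.

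We have $\mathbb E[\epsilon\mid\mathcal F]=0$ and $\mathbb E[\epsilon^2\mid\mathcal F]=v$, so (A.1) holds. The regressor constructed in Lemma A.1 is $\mathcal F$-measurable if $b>0$, and it is independent of everything else if $b=0$. In both cases, Assumption 8 holds. ∎

## Appendix C. Proof of Proposition 3

We first bound the contribution of distant zeros. We then identify the nearby zeros and, lastly, construct the example for part (iii).

### C.1 Distant Zeros

We use two classical results (Stein and Shakarchi, 2003, Chapter 5). Let $f$ be entire, with $f(0)=1$ and $|f(t)|\leq e^{c|t|}$ for some $c$. List its zeros $\zeta$ with multiplicity. Jensen's formula states that
$$J(x):=\sum_\zeta\log^+\frac{x}{|\zeta|}=\frac1{2\pi}\int_0^{2\pi}\log|f(xe^{i\theta})|\,d\theta .$$
Hadamard's theorem states that $f(t)=e^{at}\prod_\zeta(1-t/\zeta)e^{t/\zeta}$ for some constant $a$, with locally uniform convergence.

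**Lemma C.1.** *Let $M$ take values in an interval of length $\ell$, and let $\zeta$ range over the zeros of $f(t):=\mathbb E[e^{tM}]$. Then, for every $r>0$,*
$$Var(M)=-\sum_\zeta\zeta^{-2}\qquad\text{and}\qquad\sum_{|\zeta|\geq r}|\zeta|^{-2}\leq\frac{\ell}{r}.$$

*Proof.* The identity follows from Hadamard's theorem, because $Var(M)=(\log f)''(0)$.

If $c_0$ is the midpoint of the interval, then $\log|f(t)|\leq c_0\operatorname{Re}t+\ell\,|\operatorname{Re}t|/2$. Averaging over a circle gives
$$J(x)\leq\ell x/\pi. \tag{C.1}$$

We claim that, for all $y\geq r$,
$$\frac1{y^2}\leq\frac{1-3e^{-2}}{r^2}\log^+\frac{er}{y}+4\int_{er}^\infty\log^+\Big(\frac xy\Big)\frac{dx}{x^3}. \tag{C.2}$$
For $y\geq er$, equality holds because $\int_y^\infty\log(x/y)\,x^{-3}dx=1/(4y^2)$. At $y=r$, the last term equals $3/(er)^2$, so equality holds again. On $[r,er]$, the right-hand side is affine in $\log y$ and the left-hand side is convex in $\log y$. This proves (C.2).

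Summing (C.2) over $y=|\zeta|\geq r$ and using (C.1), we find
$$\sum_{|\zeta|\geq r}|\zeta|^{-2}\leq\frac{1-3e^{-2}}{r^2}J(er)+4\int_{er}^\infty\frac{J(x)}{x^3}dx\leq\frac{e+e^{-1}}{\pi}\cdot\frac\ell r\leq\frac\ell r .\qquad∎$$

### C.2 Parts (i) and (ii)

Take any $\beta\in\mathcal B$ and a model that generates it. Let $M:=\beta X^*_{res}$ and $f(t):=\mathbb E[e^{tM}]$. Since $M$ is bounded, $\mathbb E[e^{r|\epsilon|}]<\infty$ for every $r<\rho$.

Fix $|\zeta|<\rho$. By Assumption 9,
$$\mathbb E[e^{\zeta Y_{res}}\mid V,R]=\mathbb E[e^{\zeta M}\mid V]\;\mathbb E[e^{\zeta\epsilon}\mid R]. \tag{C.3}$$
By the definition of $\rho$, the last factor is not almost surely zero. Assumption 9 also gives
$$\mathbb E[Y_{res}^je^{\zeta Y_{res}}\mid R]=\sum_{k=0}^j\binom jkf^{(k)}(\zeta)\,\mathbb E[\epsilon^{j-k}e^{\zeta\epsilon}\mid R].$$
Let $d\geq0$ be the order of vanishing of $f$ at $\zeta$. The sum is zero for $j<d$. For $j=d$, it equals $f^{(d)}(\zeta)\,\mathbb E[e^{\zeta\epsilon}\mid R]$, which is not almost surely zero. Hence $n(\zeta)=d$.

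The zeros of $f$ come in conjugate pairs, and only finitely many lie in any disc. Thus $S_r$ is a finite real sum. Lemma C.1, with $\ell=D\beta$ and $Var(M)=\beta^2$, gives
$$|\beta^2-S_r|\leq D\beta/r. \tag{C.4}$$

With $a:=D/(2r)$, this inequality reads $(\beta-a)^2\leq S_r+a^2\leq(\beta+a)^2$. In particular, $H:=\sqrt{S_r+a^2}$ is real and $|\beta-a|\leq H\leq\beta+a$. Rearranging gives $|H-a|\leq\beta\leq H+a$.

This interval has length at most $2a=D/r$. Letting $r\uparrow\rho$ proves part (i). If $\rho=\infty$, letting $r\to\infty$ in (C.4) proves part (ii).

### C.3 Part (iii)

Let $W=1$ and let $R$ be constant. Let the proxies and $\omega_1,\ldots,\omega_k$ be mutually independent fair signs, and set
$$Y:=\frac{\pi}{2\rho}\sum_{j=1}^k\omega_j .$$
Then $\mathbb E[e^{tY}\mid V]=\cosh^k(\pi t/(2\rho))$. Its zeros closest to the origin are $\pm i\rho$, so the radius is $\rho$.

The value $\beta=0$ is generated by $\epsilon=Y$ and an independent fair sign $X^*$. The value $\beta=\pi\sqrt k/(2\rho)=(\pi/4)D/\rho$ is generated by $\epsilon=0$ and $X^*=k^{-1/2}\sum_j\omega_j$, whose range is $D$. In both models, any two distinct measurement errors have covariance one, and all the assumptions hold. ∎

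## Appendix D. Simple Examples

In all three examples, $W=1$ and both $C$ and $R$ are constant.

### D.1 Example 1: All the Bounds Differ

Let $Z_1$ and $Z_2$ be independent fair signs, and let $G=\{(1,2)\}$. Independently, let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Set
$$Y=\tfrac14Z_1+\tfrac14Z_1Z_2+\big(1+\tfrac12Z_2\big)Z_1\xi .$$
Then $Var(m)=1/8$, $s=1+Z_2/2$ and $L_G=1/4$. The function $u\mapsto\mathbb E[Q(u\mid V)]$ equals $-5/4$ below $1/5$, equals $5/4$ above $4/5$, and is zero in between. Hence $\int_0^1Var(Q(u\mid V))\,du=5/4-5/8$, and
$$\big(L_0^2,\ L_1^2,\ L_2^2,\ L_{\mathrm{ind}}^2,\ L_{\mathrm{hom}}^2,\ UB^2\big)=\Big(\tfrac1{16},\ \tfrac18,\ \tfrac38,\ \tfrac34,\ \tfrac98,\ \tfrac{11}8\Big).$$
AP's interval is approximately $[0.25,1.17]$. Its lower endpoint rises successively to $0.35$, $0.61$, $0.87$ and $1.06$.

### D.2 Example 2: All Moments versus Independence

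Let a single proxy $Z$ be uniform on $\{1,\ldots,n\}$ with $n\geq2$. Given $Z=j$, let $Y$ be a standardized Bernoulli variable with success probability $p_j=\delta^j$, where $0<\delta<1$.

Then $m=0$ and $s=1$, so $\mathcal B_0=\mathcal B_2=[0,1]$. The value $\beta=0$ requires $\epsilon=Y$, whose conditional third moment varies with $Z$. Hence $\mathcal B_q=(0,1]$ for $3\leq q\leq\infty$.

For $j<k$, the two conditional quantile functions have inner product
$$\sqrt{\frac{p_k(1-p_j)}{p_j(1-p_k)}},$$
which vanishes as $\delta\to0$. Therefore $L_{\mathrm{ind}}^2\to1-1/n$. Taking $n$ large and $\delta$ small makes $\mathcal B_{\mathrm{ind}}$ arbitrarily short.

### D.3 Example 3: Point Identification

Let $X^*$ be a fair sign. Each of two proxies independently reports it correctly with probability $3/4$ and reverses it otherwise. Let $Y=X^*+\epsilon$, where $\epsilon$ is an independent normal variable with mean zero and variance $3$. With $G=\{(1,2)\}$, we have $L_G=0.8$, $L_0^2=0.4$ and $UB=2$. AP's interval is $[0.8,2]$.

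Here
$$\mathbb E[e^{tY}\mid V]=e^{3t^2/2}\big(\cosh t+\mathbb E[X^*\mid V]\sinh t\big).$$
Since $\mathbb E[X^*\mid V]$ is not constant, this expression vanishes almost surely only if $\cosh t=\sinh t=0$, which is impossible. Thus $\rho=\infty$.

The zeros of $\mathbb E[e^{tY}]$ are simple and equal $i\pi(j+\tfrac12)$ for $j\in\mathbb Z$. Proposition 3 gives
$$\beta^2=\sum_{j\in\mathbb Z}\frac1{\pi^2(j+\frac12)^2}=1 .$$
The researcher reaches this conclusion without assuming that the regressor is binary, that the shock is normal, or that the two reports are conditionally independent.
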